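\documentclass[10pt]{article}
\usepackage[body={6.4in,8.7in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tn}[1]{\|#1\|_{\mathbb{T}}}
\newcommand{\that}{\widehat{\theta}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\gap}{gap}
\SetKwInOut{Input}{Input}

\title{Multiple-arm Identification with Full-bandit Feedback\\ at the Semi-bandit Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

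\begin{document}
\maketitle

\begin{abstract}
In multiple-arm identification with \emph{full-bandit} feedback, an agent looks for the best $k$ of $n$ arms and observes only the total reward of each size-$k$ subset that it pulls. Existing algorithms treat the total as a linear function of the means plus noise. They need about $nk^2/\varepsilon^2$ pulls to find an $\varepsilon$-optimal subset, which is $k$ times more than with \emph{semi-bandit} feedback. We ask whether this factor is caused by the feedback or by its linear treatment. We design a polynomial-time algorithm that is $(\varepsilon,\delta)$-PAC for all bounded reward distributions, and that removes the factor $k$ whenever each arm takes boundedly many values in generic position, in the sense of smoothed analysis. The values are unknown, and the rewards need to match them only to polynomially many bits. By lattice reduction, the algorithm finds for each arm a frequency at which the total reveals the reward of that arm. It then verifies these frequencies by a test that is sound on every instance. We also study how much precision is needed. For $n=2k$ arms with two random values $\pm w_e$ each, there is a sharp threshold at $k$ bits: the optimal sample complexity is $\Theta(k^3/\varepsilon^2)$ with at most $(1-\eta)k$ bits and $\Theta(k^2/\varepsilon^2)$ with at least $(1+\eta)k$ bits.
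\end{abstract}

\section{Introduction}

In \emph{pure exploration} for the stochastic multi-armed bandit, an agent samples arms with unknown reward distributions and tries to name the best ones after few samples~\cite{Even2006,Kaufmann2016}. In \emph{multiple-arm identification}, the target is the size-$k$ subset, or \emph{super-arm}, with the largest expected reward~\cite{Bubeck2013}. When the agent pulls a whole super-arm at each round, it may observe the $k$ individual rewards (\emph{semi-bandit} feedback) or only their total (\emph{full-bandit} feedback).

Kuroki et al.~\cite{Kuroki2019} posed the full-bandit version. They regarded it as best arm identification in linear bandits~\cite{Soare2014}, and obtained a polynomial-time algorithm by approximately maximizing over a confidence ellipsoid. Later work kept the linear view and improved the sample complexity~\cite{Du2021,Katz2020,Maiti2026,Rejwan2020}. In particular, Rejwan and Mansour~\cite{Rejwan2020} find an $\varepsilon$-optimal super-arm with $\widetilde O(nk^2/\varepsilon^2)$ pulls. For Gaussian arms of unit variance and $k\le n/21$, rescaling a lower bound of Maiti, Xu, and Jamieson~\cite{Maiti2026} shows that $\Omega(nk^2/\varepsilon^2)$ pulls are necessary. Since $\widetilde O(nk/\varepsilon^2)$ pulls suffice with semi-bandit feedback, the price of seeing only totals appears to be a factor of $k$.

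However, the model of Kuroki et al.\ has more structure than a linear bandit. Each arm $e$ has its own distribution $\phi_e$, and the noise in a total consists of the individual rewards themselves. Suppose, for example, that each keyword in an advertising campaign earns its own price when it is clicked and nothing otherwise. The revenue is then a subset sum of the prices, and it may determine which keywords were clicked. Three difficulties stand in the way of using this. The agent does not know the prices and never sees an individual reward. Decoding subset sums is NP-hard in general. Moreover, the agent cannot assume that the rewards have this form at all, since a PAC algorithm must be correct for all distributions. This leads to our question: \emph{can an efficient algorithm that is correct on every instance learn, from totals alone, to recover the individual rewards, and how precise must the rewards be for this to help?}

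\paragraph{Our Contribution.}
We answer the first part affirmatively for generic discrete rewards, and we answer the second part sharply in a basic case.

(i) We introduce decoders that multiply the total by one frequency per arm and reduce it modulo one. We show that a simple test on the totals bounds the bias of any such decoder, whatever the reward distributions are (Theorem~\ref{thm:test}). We give a polynomial-time procedure (Algorithm~\ref{alg:search}) that finds a decoder passing the test when the rewards are close to finitely many unknown generic values (Theorem~\ref{thm:search}).

(ii) We propose a polynomial-time bandit algorithm (Algorithm~\ref{alg:main}) that is $(\varepsilon,\delta)$-PAC on every instance. On smoothed instances with $s$ values per arm it uses $\widetilde O(nk(\varepsilon^{-2}+s^2))$ pulls, while on all instances it keeps the bound $\widetilde O(nk^2/\varepsilon^2)$ for constant $s$ (Theorem~\ref{thm:main}). For arms of constant variance, the leading term of its gap-dependent bound matches, up to a logarithmic factor, a lower bound that holds even with semi-bandit feedback (Proposition~\ref{prop:lower}).

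(iii) We prove an all-or-nothing threshold in the precision for $n=2k$ arms with two values each (Theorem~\ref{thm:threshold}). With slightly fewer than $k$ bits, no algorithm improves on linear estimation by more than a constant factor. With slightly more than $k$ bits, the whole factor $k$ is saved.

Our techniques are related to work on subset sums. Lagarias and Odlyzko~\cite{LO1985} solved random subset sums with known, very precise weights by lattice reduction, and Gamarnik and Zadik~\cite{GZ2018} carried this idea to regression. The closest problem to ours is the \emph{hidden subset sum} problem of Nguyen and Stern~\cite{NS1999}, where the weights are also unknown. Coron and Gini~\cite{CG2021} solved it in polynomial time for exact sums with random selectors. In our setting the probabilities of the values are arbitrary, the sums are inexact, and the result must be certified without assuming the model. The critical role of one bit per summand for a single random subset sum is classical~\cite{IN1996}, and an all-or-nothing transition is known in sparse regression~\cite{RXZ2019}. Theorem~\ref{thm:threshold} must in addition handle an agent that sees the weights and chooses among exponentially many sums. All proofs appear in Appendix~\ref{app:proofs}.

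\section{Preliminaries}

\paragraph{Problem definition.}
We follow the model of~\cite{Kuroki2019} with $2\le k\le n/2$. Arm $e\in[n]$ has an unknown distribution $\phi_e$ on $[-1,1]$ with mean $\theta(e)$. For a vector $x$, we write $x(M)=\sum_{e\in M}x(e)$. At each round, a fresh vector $X$ with independent coordinates $X(e)\sim\phi_e$ is drawn. The agent chooses a super-arm $M\subseteq[n]$ with $|M|=k$ and observes $r=X(M)$. Let $M^*$ be a super-arm that maximizes $\theta(M)$. For $\varepsilon\in(0,1]$ and $\delta\in(0,1/2)$, an algorithm is \emph{$(\varepsilon,\delta)$-PAC} if its output is $\varepsilon$-optimal, i.e., has value at least $\theta(M^*)-\varepsilon$, with probability at least $1-\delta$. We denote its number of pulls by $T$.

Let $\theta_{(i)}$ be the $i$-th largest mean. Put $\gap(e)=\theta(e)-\theta_{(k+1)}$ for $e\in M^*$ and $\gap(e)=\theta_{(k)}-\theta(e)$ otherwise. We define
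\[
\Delta_e=\max\{\gap(e),\varepsilon/k\},\qquad \Delta=\min_e\Delta_e,\qquad
H=\sum_{e=1}^n\frac1{\Delta_e^2}+\frac{k}{\Delta^2}\le\frac{2nk^2}{\varepsilon^2}.
\]
The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. In statements about running time, the rewards are rational numbers, and ``polynomial'' includes the dependence on their bit length.

\paragraph{Discrete and smoothed instances.}
An instance is \emph{$(s,b)$-discrete} if there are \emph{values} $u_{e,1},\dots,u_{e,s}\in[-1,1]$ such that each $\phi_e$ is supported within distance $2^{-b}$ of $\{0,\pm u_{e,1},\dots,\pm u_{e,s}\}$. For $\Phi\ge1$, it is \emph{$(s,b,\Phi)$-smoothed} if the $ns$ values are drawn independently from densities bounded by $\Phi$, as in~\cite{BV2004}, and an adversary who sees them then chooses any such distributions. In particular, the adversary may make the means nearly equal or make some values very rare. The keyword example has $s=1$, and prices rounded to $b$ bits are allowed. Bernoulli arms, which all share the same value, are not smoothed.

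\paragraph{Technical tools.}
A \emph{block} is a set $B$ of $2k$ arms, and a \emph{random pull} from $B$ is a pull of a uniformly random size-$k$ subset of $B$. Given $N$ random pulls, let $\bar r$ be the average total, and let $\bar r_e$ be the average total over the pulls that contain $e$ (zero if there are none). The \emph{linear estimator} of $\theta(e)$ is $((2k-1)\bar r_e-2(k-1)\bar r)/k$, clipped to $[-1,1]$. It is a randomized variant of the Hadamard estimator of~\cite{Rejwan2020}.

\begin{proposition}\label{prop:linear}
For $0<\alpha\le2$, the linear estimator satisfies $\Pr[|\that(e)-\theta(e)|>\alpha]\le5\exp(-N\alpha^2/(256k))$.
\end{proposition}

Thus, accuracy $\alpha$ on a block costs about $k/\alpha^2$ pulls, and we aim to reduce this to about $1/\alpha^2$. We will use Babai's algorithm~\cite{Babai1986}. Given linearly independent vectors in $\mathbb{Q}^d$ and a target in $\mathbb{Q}^d$, it finds in polynomial time an integer combination whose Euclidean distance to the target is at most $2^{d/2}$ times the minimum. For $y\in\R$, let $\langle y\rangle\in[-1/2,1/2)$ be the representative of $y$ modulo one, and let $\tn{y}=|\langle y\rangle|$.

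\section{Decoding the Total}

In this section, we fix a block $B$ and an accuracy $\alpha\in(0,1]$, and we set $\tau=\alpha/(144k^2)$.

\paragraph{Decoders and their test.}
A \emph{decoder} is a vector of frequencies $\omega\in\R^B$ with $\sum_{g\in B}\omega_g=1/(4k)$. From a random pull $(M,r)$, it produces the estimates
\begin{equation}\label{eq:Y}
Y_e=8\cdot\one\{e\in M\}\,\langle k\omega_e r\rangle\in[-4,4],\qquad e\in B.
\end{equation}
To see the idea, suppose that $k\omega_gX(f)$ is an integer whenever $f\ne g$. Then $k\omega_er\equiv k\omega_eX(e)$ modulo one for $e\in M$. Since the numbers $k\omega_g$ sum to $1/4$, we also have $k\omega_eX(e)\equiv X(e)/4$. Hence $4\langle k\omega_er\rangle$ equals the reward of arm $e$.

The agent cannot check this condition directly, but it can check that each frequency reads zero when its arm is absent. We say that a pull $(M,r)$ \emph{passes} if
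\[
\tn{\omega_gr}\le\tau\quad\text{for all }g\in B\setminus M.
\]
Let $q(\omega)$ be the probability that a random pull does not pass. This observable quantity controls the bias.

\begin{theorem}\label{thm:test}
For every instance, every decoder $\omega$, and every $e\in B$, we have $|\E Y_e-\theta(e)|\le\alpha/4+24\,q(\omega)$.
\end{theorem}

\paragraph{Finding a decoder.}
Our procedure fits frequencies to observed totals and never computes the values themselves. It uses the parameters
\begin{gather}
D=2ks,\qquad J=\lceil ks\log_2k\rceil,\qquad Q=k^J,\qquad d=2k(D+J+1),\notag\\
\kappa=\frac1{4kQ},\qquad \tau_1=\frac{\tau}{Q^6},\qquad \tau_2=\frac{\tau}{Q^{12}},\qquad \tau_3=\frac{\tau_2}{2^d},\notag\\
\rho=\frac{\tau_3}{8k^2},\qquad \Omega=\frac{2^b\tau_3}{k},\qquad A=\lceil D^2/\rho^4\rceil.\label{eq:par}
\end{gather}
Fix an arm $g_0\in B$. Let $\cG$ be the set of $\nu\in\R^B$ with $\sum_g\nu_g=\kappa$ and $\nu_g\in\rho\Z$ for all $g\ne g_0$. Given pulls $(M_t,r_t)$ and a set $\cC$ of pairs $(g,t)$ with $g\in B\setminus M_t$, consider the problem
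\begin{equation}\label{eq:cvp}
\text{min.}\ \ \sum_{g\in B}\Big(\frac{\nu_g}{\Omega}\Big)^2+\sum_{(g,t)\in\cC}\Big(\frac{\nu_gr_t-p_{gt}}{\tau_3}\Big)^2
\qquad\text{s.t.}\ \ \nu\in\cG,\ \ p\in\Z^{\cC}.
\end{equation}
The terms in parentheses form an injective affine function of the integer variables $(\nu_g/\rho)_{g\ne g_0}$ and $p$. Therefore, \eqref{eq:cvp} is a closest vector problem in dimension $2k+|\cC|$. Algorithm~\ref{alg:search} solves it approximately and adds violated constraints one at a time.

\begin{algorithm}[t]
\caption{Frequency Search}\label{alg:search}
\Input{Pulls $(M_t,r_t)_{t\le N_1}$ from a block $B$, accuracy $\alpha$, integers $s$ and $b$}
$\cC\leftarrow\emptyset$\;
\For{$i=0,1,\dots,2k(D+J)$}{
Compute $\nu$ by applying Babai's algorithm to~\eqref{eq:cvp}\;
\lIf{$\tn{\nu_gr_t}\le\tau_1$ for all $t\le N_1$ and $g\in B\setminus M_t$}{\Return $\omega=Q\nu$}
Add one violating pair $(g,t)$ to $\cC$\;
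}
\Return \texttt{Fail}\;
\end{algorithm}

Let $u\in[-1,1]^D$ list the values of the arms in $B$. The genericity that we need is
\begin{equation}\label{eq:sep}
|v^\top u|\ge\frac{(2A+1)^D}{2^b\rho}\qquad\text{for all nonzero }v\in\{-A,\dots,A\}^D.
\end{equation}

\begin{theorem}\label{thm:search}
Algorithm~\ref{alg:search} runs in time polynomial in $k$, $s$, $b$, and the length of its input. Suppose that the instance is $(s,b)$-discrete and satisfies~\eqref{eq:sep}, and let $\delta_0\in(0,1)$. Given
\[
N_1=2\big\lceil1600\,D\alpha^{-1}\log(8kD(J+1)/\delta_0)\big\rceil
\]
random pulls, the algorithm returns a decoder with $q(\omega)\le\alpha/200$ with probability at least $1-\delta_0/4$.
\end{theorem}

Note that $N_1=\widetilde O(ks/\alpha)$ is only linear in $1/\alpha$, and that no lower bound on the probability of a value is needed.

\section{Main Algorithm}

\paragraph{Proposed algorithm.}
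Let $\ell^*=\lceil\log_2(2k/\varepsilon)\rceil$, $\delta_0=\delta/(2n\ell^*)$, and $N_2=\lceil C\alpha^{-2}\log(k/\delta_0)\rceil$ for a sufficiently large $C$. Algorithm~\ref{alg:est} estimates the means in one block. It tests the decoder on fresh pulls and resorts to the linear estimator if the test fails. Our main algorithm \texttt{DSAR} (Algorithm~\ref{alg:main}) places this routine inside the accept-and-reject scheme of~\cite{Bubeck2013,Rejwan2020}.

\begin{algorithm}[t]
\caption{Block Estimation}\label{alg:est}
\Input{Block $B$, accuracy $\alpha$}
Make $N_1$ random pulls from $B$ and run Algorithm~\ref{alg:search}\;
\If{it returns a decoder $\omega$}{
Make $N_2$ new random pulls, and let $\widehat q$ be the fraction that do not pass\;
\lIf{$\widehat q\le\alpha/100$}{\Return the averages of $(Y_e)_{e\in B}$ over these pulls}
}
Make $kN_2$ new random pulls and \Return the linear estimates\;
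\end{algorithm}

\begin{algorithm}[t]
\caption{Decoding with successive accepts and rejects (\texttt{DSAR})}\label{alg:main}
\Input{Accuracy $\varepsilon$, confidence level $\delta$, integers $s,b\ge1$}
$S\leftarrow[n]$ and $P\leftarrow\emptyset$\;
\For{$\ell=1,\dots,\ell^*$}{
$\alpha\leftarrow2^{-\ell}$ and $k'\leftarrow k-|P|$\;
\lIf{$k'=0$}{\Return $P$}
\lIf{$k'=|S|$}{\Return $P\cup S$}
Cover $S$ by $\lceil|S|/(2k)\rceil$ blocks in $[n]$, and run Algorithm~\ref{alg:est} on each to obtain $(\that(e))_{e\in S}$\;
\lIf{$\ell=\ell^*$}{\Return $P$ and the $k'$ arms of $S$ with the largest estimates}
Let $y$ and $y'$ be the $k'$-th and $(k'+1)$-th largest estimates in $S$\;
Move all $e$ with $\that(e)>y'+2\alpha$ from $S$ to $P$, and delete all $e$ with $\that(e)<y-2\alpha$ from $S$\;
}
\end{algorithm}

\begin{theorem}\label{thm:main}
\texttt{DSAR} runs in time polynomial in $n$, $s$, $b$, $1/\varepsilon$, and $\log(1/\delta)$. Let $L=\log(ns\ell^*/\delta)$.
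\begin{enumerate}
\item[(i)] On every instance, with probability at least $1-\delta$, it returns an $\varepsilon$-optimal super-arm and $T=O(L(H+ns^2))$.
\item[(ii)] On an $(s,b,\Phi)$-smoothed instance with $b\ge Ck^3s^2\log(n\Phi/(\varepsilon\delta))$, with probability at least $1-\delta$ over the values and the run, it returns an $\varepsilon$-optimal super-arm and
\[
T=O\Big(L\Big(\frac Hk+nks^2\Big)\Big)=O\Big(L\,nk\Big(\frac1{\varepsilon^2}+s^2\Big)\Big).
\]
\end{enumerate}
\end{theorem}

Independence between the arms enters the proof only through Proposition~\ref{prop:linear}. If the rewards within a round are arbitrarily correlated, a total is still sub-Gaussian with variance proxy $k^2$, so it suffices to make $k^2N_2$ pulls in the last line of Algorithm~\ref{alg:est}. Then (i) holds with $kH$ in place of $H$, and (ii) is unchanged.

The next proposition shows that the term $H/k$ would be needed even if the individual rewards were revealed. It is a standard change-of-measure bound, adapted to bounded rewards.

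\begin{proposition}\label{prop:lower}
Consider an instance in which every arm has variance at least $\sigma_0^2$ and $\varepsilon<\gap(e)\le\sigma_0^2/8$. On this instance, any semi-bandit algorithm that is $(\varepsilon,\delta)$-PAC on all instances has
$\E T\ge\frac{\sigma_0^2}{8}\cdot\frac Hk\log\frac1{2.4\delta}$.
\end{proposition}

\paragraph{Exhaustive search.}
Most of the precision in Theorem~\ref{thm:main} is spent on making the search efficient. For constant $s$, nearly linearly many bits suffice if the running time is ignored.

\begin{corollary}\label{cor:exh}
There is a variant of \texttt{DSAR}, with exponential running time, that is $(\varepsilon,\delta)$-PAC on every instance and has the following property. On an $(s,b,\Phi)$-smoothed instance with $b=\lceil Cks\log(ns\Phi/(\varepsilon\delta))\rceil$, it uses $T=O(L(H/k+nkb^2))$ pulls with probability at least $1-\delta$.
\end{corollary}

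\section{Precision Threshold}

One might expect the saving to grow gradually with the number of bits. We show that it jumps instead. Let $n=2k$, let $w_1,\dots,w_n$ be independent and uniform on $[1/4,1/2]$, and let $h=2^{-b}$ with $b\ge1$. Consider the rewards
\begin{equation}\label{eq:model}
X(e)=w_e\xi_e+U_e,
\end{equation}
where $\xi_e\in\{-1,1\}$ has an unknown mean $\mu_e$, the noise $U_e$ is uniform on $[-h,h]$, and all these variables are independent. This is a $(1,b,4)$-smoothed instance. Consider the algorithms that know $w$ and $b$ and are $(\varepsilon,1/20)$-PAC for all $\mu\in[-1,1]^n$. Let $T^*(w,b,\varepsilon)$ be the infimum of $\sup_\mu\E T$ over them.

\begin{theorem}\label{thm:threshold}
Fix $\eta\in(0,1)$ and a sequence $b=b(k)$. With probability tending to one over $w$ as $k\to\infty$, for all $\varepsilon\in[1/k,1]$,
\[
T^*(w,b,\varepsilon)=
\begin{cases}
\Theta(k^3/\varepsilon^2)&\text{if }b\le(1-\eta)k,\\
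\Theta(k^2/\varepsilon^2)&\text{if }b\ge(1+\eta)k.
\end{cases}
\]
The implied constants are absolute.
\end{theorem}

Below the threshold, the linear estimator is optimal up to a constant, even against an adaptive agent with unlimited computation that knows the values. Taking $\varepsilon=1/k$ also shows that, in this model, the $O(k\log k)$ bits in Corollary~\ref{cor:exh} are optimal up to the logarithm.

\section{Conclusion}

We showed that the factor $k$ between full-bandit and semi-bandit feedback disappears when the arms have generic discrete rewards. A polynomial-time agent can discover this structure from the totals and certify it, without giving up correctness on other instances. For random two-valued arms with $n=2k$, the gain appears abruptly at $k$ bits of precision. Our results are theoretical, and the precision required by Theorem~\ref{thm:main}(ii) is too large for practical use. We do not know whether $O(k)$ bits can be exploited in polynomial time. The apparent hardness of random subset sums suggests that they cannot, but we have not proved this. It also remains open to locate the threshold for $n\gg k$ and to treat other families of super-arms.

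\begin{thebibliography}{99}\small
\bibitem{Babai1986} L.~Babai. On Lov\'asz' lattice reduction and the nearest lattice point problem. \emph{Combinatorica}, 6, 1986.
\bibitem{BV2004} R.~Beier and B.~V\"ocking. Random knapsack in expected polynomial time. \emph{J. Comput. Syst. Sci.}, 69, 2004.
\bibitem{Bubeck2013} S.~Bubeck, T.~Wang, and N.~Viswanathan. Multiple identifications in multi-armed bandits. In \emph{ICML}, 2013.
\bibitem{CG2021} J.-S.~Coron and A.~Gini. Provably solving the hidden subset sum problem via statistical learning. \emph{Mathematical Cryptology}, 1(2):70--84, 2021.
\bibitem{Du2021} Y.~Du, Y.~Kuroki, and W.~Chen. Combinatorial pure exploration with full-bandit or partial linear feedback. In \emph{AAAI}, 2021.
\bibitem{Even2006} E.~Even-Dar, S.~Mannor, and Y.~Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{JMLR}, 7, 2006.
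\bibitem{GZ2018} D.~Gamarnik and I.~Zadik. High dimensional linear regression using lattice basis reduction. In \emph{NeurIPS}, 2018.
\bibitem{HSW1992} D.~Helmbold, R.~Sloan, and M.~K.~Warmuth. Learning integer lattices. \emph{SIAM J. Comput.}, 21, 1992.
\bibitem{Hoeffding1963} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{JASA}, 58, 1963.
\bibitem{IN1996} R.~Impagliazzo and M.~Naor. Efficient cryptographic schemes provably as secure as subset sum. \emph{J. Cryptology}, 9, 1996.
\bibitem{Katz2020} J.~Katz-Samuels, L.~Jain, Z.~Karnin, and K.~Jamieson. An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits. In \emph{NeurIPS}, 2020.
\bibitem{Kaufmann2016} E.~Kaufmann, O.~Capp\'e, and A.~Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{JMLR}, 17, 2016.
\bibitem{Kuroki2019} Y.~Kuroki, L.~Xu, A.~Miyauchi, J.~Honda, and M.~Sugiyama. Polynomial-time algorithms for multiple-arm identification with full-bandit feedback. arXiv:1902.10582, 2019.
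\bibitem{LO1985} J.~C.~Lagarias and A.~M.~Odlyzko. Solving low-density subset sum problems. \emph{J. ACM}, 32, 1985.
\bibitem{Maiti2026} A.~Maiti, Y.~Xu, and K.~Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663, 2026.
\bibitem{NS1999} P.~Nguyen and J.~Stern. The hardness of the hidden subset sum problem and its cryptographic implications. In \emph{CRYPTO}, 1999.
\bibitem{RXZ2019} G.~Reeves, J.~Xu, and I.~Zadik. The all-or-nothing phenomenon in sparse linear regression. In \emph{COLT}, 2019.
\bibitem{Rejwan2020} I.~Rejwan and Y.~Mansour. Top-$k$ combinatorial bandits with full-bandit feedback. In \emph{ALT}, 2020.
\bibitem{Soare2014} M.~Soare, A.~Lazaric, and R.~Munos. Best-arm identification in linear bandits. In \emph{NIPS}, 2014.
\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

We use the following \emph{exchange argument} twice. Let $g,f,f'$ be distinct arms of a block. A random pull avoids $g$ and contains exactly one of $f,f'$ with probability $k/(2(2k-1))\ge1/4$. Exchanging $f$ and $f'$ groups these super-arms into pairs. Hence, a property that holds for at least one member of each pair holds, together with $g\notin M$, with probability at least $1/8$.

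\subsection{Proof of Proposition~\ref{prop:linear}}

\begin{proof}
We have $\E r=\theta(B)/2$ and $\E[r\mid e\in M]=(k\theta(e)+(k-1)\theta(B))/(2k-1)$. Thus, $\theta(e)=((2k-1)\E[r\mid e\in M]-2(k-1)\E r)/k$. An error above $\alpha$ therefore requires $\bar r$ or $\bar r_e$ to deviate by more than $\alpha/4$.

Given $M$, the variable $X(M)-\theta(M)$ is sub-Gaussian with variance proxy $k$. So is $\theta(M)-\E\theta(M)$, by the comparison of sampling with and without replacement~\cite[Theorem~4]{Hoeffding1963}. Hence $r$ has variance proxy $2k$, and the same holds given $e\in M$. At least $N/4$ pulls contain $e$, except with probability $e^{-N/8}$. In that case, each of the two deviations has probability at most $2\exp(-N\alpha^2/(256k))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:test}}

\begin{proof}
Call $x\in[-1,1]^B$ \emph{clean} if $\tn{k\omega_gx(f)}\le3k\tau$ for all $f\ne g$ in $B$.

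Suppose that $x$ is not clean, with a violating pair $(g,f)$, and put $y_{f'}=\omega_gx(f')$ for $f'\ne g$. If $\tn{y_f-y_{f'}}>2\tau$ for some $f'\ne g$, then two super-arms that avoid $g$ and differ by exchanging $f$ and $f'$ cannot both pass. The pull then fails with probability at least $1/8$. Otherwise, every $M\not\ni g$ satisfies
\[
\tn{\omega_gx(M)}\ge\tn{ky_f}-\sum_{f'\in M}\tn{y_f-y_{f'}}>3k\tau-2k\tau\ge\tau,
\]
and the pull fails with probability at least $1/2$. Since $M$ is independent of $X$, we obtain $\Pr[X\text{ is not clean}]\le8q(\omega)$.

Next, suppose that $x$ is clean and $e\in M$. From $\sum_gk\omega_g=1/4$, we have
\[
k\omega_ex(M)=\frac{x(e)}4-\sum_{g\ne e}k\omega_gx(e)+\sum_{f\in M\setminus\{e\}}k\omega_ex(f).
\]
The two sums contain fewer than $3k$ terms, each within $3k\tau$ of an integer. Since $|x(e)|/4\le1/4$ and $9k^2\tau<1/4$, it follows that $|4\langle k\omega_ex(M)\rangle-x(e)|\le36k^2\tau=\alpha/4$. For any other $x$, this difference is at most $3$.

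Finally, $\E[2\cdot\one\{e\in M\}\mid X]=1$. Hence
\[
|\E Y_e-\theta(e)|\le\E\big[2\cdot\one\{e\in M\}\,|4\langle k\omega_er\rangle-X(e)|\big]\le\alpha/4+3\cdot8q(\omega).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:search}}

We index the values of the block by $a\in[D]$, so that each index belongs to one arm. For each reward $X(e)$, choose by a fixed rule a nearest point of $\{0,\pm u_{e,1},\dots,\pm u_{e,s}\}$. Write this point as $z^\top u$ with $z=z^{(e)}$, where $z^{(e)}\in\Z^D$ is zero or a signed unit vector at an index of $e$. We say that $X$ \emph{uses} that index if $z^{(e)}\neq0$. The \emph{pattern} of a pull is $z=\sum_{e\in M}z^{(e)}$. It satisfies
\begin{equation}\label{eq:pattern}
\|z\|_2\le\sqrt k\qquad\text{and}\qquad|r-z^\top u|\le k2^{-b}.
\end{equation}
Note also that $k^{D/2}\le2^J\le Q$ and $\max\{D,J+1\}\le2J\le Q$.

We need three lemmas. The first shows that good frequencies exist. Its proof is the classical proof of Kronecker's theorem by a positive trigonometric polynomial, made quantitative.

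\begin{lemma}\label{lem:exist}
Let $\kappa,\tau_3\in(0,1]$ be arbitrary, define $\rho,\Omega,A$ by~\eqref{eq:par}, and assume~\eqref{eq:sep}. Then there is $\nu\in\cG$ with $\max_g|\nu_g|\le\Omega$ such that $\tn{\nu_gr}\le\tau_3$ for every possible pull $(M,r)$ and every $g\in B\setminus M$.
\end{lemma}

\begin{proof}
Put $\Omega_0=2^b\rho$. Condition~\eqref{eq:sep} for a unit vector gives $\Omega_0\ge1$. We claim that for every $y\in\R^D$, some $t\in[0,\Omega_0]$ satisfies $\tn{tu_a-y_a}\le\rho$ for all $a$. Consider
\[
F(t)=\prod_{a=1}^D\cos^{2A}(\pi(tu_a-y_a)).
\]
This is a combination of the functions $\exp(2\pi\mathrm{i}\,t\,v^\top u)$ with $v\in\{-A,\dots,A\}^D$. The moduli of the coefficients sum to one. The coefficient of $v=0$ is positive and has the largest modulus, so it is at least $(2A+1)^{-D}$. By~\eqref{eq:sep}, each function with $v\ne0$ has average over $[0,\Omega_0]$ of modulus at most $(2A+1)^{-D}/\pi$. Hence $F(t)\ge(2A+1)^{-D}/2$ for some $t\in[0,\Omega_0]$. On the other hand, if $\tn{tu_a-y_a}>\rho$ for some $a$, then
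\[
F(t)\le e^{-\pi^2A\rho^2}\le e^{-9D\sqrt A}<(2A+1)^{-D}/2.
\]
This proves the claim.

For each $g\ne g_0$, apply the claim with $y_a=\kappa u_a$ if $a$ belongs to $g$ and $y_a=0$ otherwise. Round $t$ down to a multiple $\nu_g$ of $\rho$, which leaves errors of at most $2\rho$. Put $\nu_{g_0}=\kappa-\sum_{g\ne g_0}\nu_g$. If $a$ does not belong to $g_0$, then $\sum_{g\ne g_0}\nu_gu_a$ equals $\kappa u_a$ modulo one up to an error of $4k\rho$. Thus, for every $g\in B$, we have $\tn{\nu_gu_a}\le4k\rho$ whenever $a$ does not belong to $g$. Moreover, $|\nu_g|\le2k\Omega_0=\Omega/4$. For $g\notin M$, \eqref{eq:pattern} now gives $\tn{\nu_gr}\le4k^2\rho+\Omega k2^{-b}/4\le\tau_3$.
\end{proof}

Part (a) of the next lemma is the usual mistake bound for learning integer lattices~\cite{HSW1992}.

\begin{lemma}\label{lem:lattice}
(a) If no pattern in a sequence is an integer combination of the earlier ones, then the sequence has length at most $D+J$.
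(b) If $y$ is an integer combination of a set $Z$ of patterns and $\|y\|_2\le Q\sqrt k$, then the coefficients can be chosen with $\ell_1$-norm at most $Q^5$.
\end{lemma}

\begin{proof}
Every sublattice of $\Z^D$ has covolume at least one in its linear span.

(a) At most $D$ steps increase the rank, and each multiplies the covolume by at most $\sqrt k$. Every other step divides the covolume by at least two. Since $k^{D/2}\le2^J$, there are at most $J$ such steps.

(b) Let $Z_0\subseteq Z$ be a maximal linearly independent subset, and let $m=|Z_0|$. The lattice of $Z_0$ has index at most $k^{m/2}\le2^J$ in that of $Z$. Hence, $Z_0$ and at most $J$ further patterns generate the latter. The coefficients of these further patterns can be reduced modulo the index, so we take them in $[0,Q)$. The remainder $y'$ lies in the lattice of $Z_0$ and has norm at most $(J+1)Q\sqrt k$. By Cramer's rule and Hadamard's inequality, each of its coefficients has absolute value at most $\|y'\|_2k^{(m-1)/2}\le(J+1)Q^2$. The total is at most $JQ+D(J+1)Q^2\le Q^5$.
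\end{proof}

The third lemma shows that the training pulls generate, up to the factor $Q$, all patterns that avoid a set of rare values.

\begin{lemma}\label{lem:span}
Let $\beta=\alpha/200$. There is a set $\cR\subseteq[D]$ such that $X$ uses an index of $\cR$ with probability at most $\beta$, and the following holds with probability at least $1-\delta_0/4$. For every $g\in B$, the patterns of the training pulls with $g\notin M_t$ generate a lattice containing $Q\Z^{I_g}$, where $I_g$ is the set of indices outside $\cR$ that do not belong to $g$.
\end{lemma}

\begin{proof}
Choose $\cR$ to maximize $\beta|\cR|/D-\Pr[X\text{ uses an index of }\cR]$. Comparing it with the empty set gives the first claim. Comparing it with $\cR\cup I$ gives, for every $I$ disjoint from $\cR$,
\begin{equation}\label{eq:rare}
\Pr[X\text{ uses an index of }I\text{ and none of }\cR]\ge\beta|I|/D.
\end{equation}

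Fix $g$ with $I_g\ne\emptyset$. Call a pull \emph{eligible} if $g\notin M$ and $X$ uses no index of $\cR$. Its pattern then lies in $\Z^{I_g}$. Let $\F$ be a field in which $k\ne0$, and let $W\subseteq\F^{I_g}$ be a subspace of codimension $j$. At least $j$ unit vectors lie outside $W$. By~\eqref{eq:rare}, with probability at least $\beta j/D$, the vector $X$ uses the index of one of them and no index of $\cR$. Given such an $X$, the classes of $z^{(f)}$, $f\ne g$, in $\F^{I_g}/W$ are not all zero. If they are all equal, then every $M\not\ni g$ has its pattern outside $W$, because $k\ne0$. If two of them differ, the exchange argument applies. In both cases, the pull is eligible and its pattern is outside $W$ with conditional probability at least $1/8$.

Therefore, each pull multiplies the expected codimension of the span of the eligible patterns by at most $1-\beta/(8D)$. The eligible patterns among $N_1/2$ pulls fail to span $\F^{I_g}$ with probability at most
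\begin{equation}\label{eq:field}
D\exp\Big(-\frac{\beta N_1}{16D}\Big)\le\frac{\delta_0}{8k(J+1)}.
\end{equation}

Apply~\eqref{eq:field} with $\F=\mathbb{Q}$ to the first half of the training pulls. We obtain $|I_g|$ eligible patterns whose determinant is a nonzero integer of absolute value at most $2^J$. This integer has at most $J$ prime factors. Condition on the first half, and apply~\eqref{eq:field} to the second half with $\F=\F_p$ for each of these primes $p$ that does not divide $k$. Over all $g$, the total failure probability is at most $\delta_0/4$.

If there is no failure, the index in $\Z^{I_g}$ of the lattice of eligible patterns divides the determinant, and all its prime factors divide $k$. Since the index is at most $2^J$, it divides $k^J=Q$. Hence the lattice contains $Q\Z^{I_g}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:search}]
The algorithm makes polynomially many calls to Babai's algorithm, each in dimension at most $d$ and with entries of polynomial length. This gives the running time.

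By Lemma~\ref{lem:exist}, the optimal value of~\eqref{eq:cvp} is always at most $d$. In Babai's solution, each term in parentheses therefore has absolute value at most $2^{d/2}\sqrt d\le2^d$. Thus, $\tn{\nu_gr_t}\le\tau_2$ for $(g,t)\in\cC$, and $|\nu_g|\le2^b\tau_2/k$ for all $g$. By~\eqref{eq:pattern}, every pull satisfies
\begin{equation}\label{eq:jitter}
|\nu_gr-\nu_gz^\top u|\le\tau_2.
\end{equation}
Let $z_t$ be the pattern of training pull $t$. Suppose that $z_t$ is an integer combination of $\{z_{t'}:(g,t')\in\cC\}$. Then Lemma~\ref{lem:lattice}(b) and~\eqref{eq:jitter} give $\tn{\nu_gr_t}\le2Q^5\tau_2+\tau_2\le\tau_1$, so $(g,t)$ is not a violating pair. By Lemma~\ref{lem:lattice}(a), at most $D+J$ pairs are added for each $g$. Hence the algorithm returns some $\omega=Q\nu$, which is a decoder because $Q\kappa=1/(4k)$.

At that point, $\tn{\nu_gz_t^\top u}\le2\tau_1$ for all training pulls with $g\notin M_t$. Assume the event of Lemma~\ref{lem:span}. Consider a new pull in which $X$ uses no index of $\cR$, with pattern $z$, and let $g\notin M$. Then $Qz$ is an integer combination of the $z_t$ with $g\notin M_t$. Lemma~\ref{lem:lattice}(b) and~\eqref{eq:jitter} give $\tn{\omega_gr}\le2Q^5\tau_1+Q\tau_2\le\tau$. The pull passes, and so $q(\omega)\le\alpha/200$.
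\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:exh}}

\begin{lemma}\label{lem:block}
On every instance, with probability at least $1-\delta_0$, both of the following hold for a call of Algorithm~\ref{alg:est}. All estimates are within $\alpha$ of the means. If the instance is $(s,b)$-discrete and the block satisfies~\eqref{eq:sep}, then the last line is not reached.
\end{lemma}

\begin{proof}
Condition on the training pulls, and suppose that a decoder is returned. By Hoeffding's inequality, except with probability $\delta_0/4$, we have $|\widehat q-q(\omega)|\le\alpha/200$, and the average of each $Y_e$ is within $\alpha/4$ of $\E Y_e$. If the decoder is accepted, then $q(\omega)\le3\alpha/200$, and Theorem~\ref{thm:test} bounds the errors by $\alpha/4+\alpha/4+72\alpha/200<\alpha$. If the last line is reached, Proposition~\ref{prop:linear} gives accuracy $\alpha$ except with probability $\delta_0/4$. Under the additional assumptions, Theorem~\ref{thm:search} gives $q(\omega)\le\alpha/200$ except with probability $\delta_0/4$, and then $\widehat q\le\alpha/100$.
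\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are at most $n\ell^*$ calls of Algorithm~\ref{alg:est}, all with $\alpha>\varepsilon/(4k)$. This gives the running time. With probability at least $1-\delta/2$, the conclusion of Lemma~\ref{lem:block} holds for all calls, and we assume this below.

\emph{Correctness.} We show by induction that $P\subseteq M^*\subseteq P\cup S$. In a phase, let $x$ and $x'$ be the $k'$-th and $(k'+1)$-th largest means in $S$. They are the smallest mean in $S\cap M^*$ and the largest mean in $S\setminus M^*$, and $|y-x|,|y'-x'|\le\alpha$. An arm that is moved to $P$ has $\theta(e)>x'$, so it is in $M^*$. A deleted arm has $\theta(e)<x$, so it is not. Hence, the output is $M^*$ or loses at most $2k2^{-\ell^*}\le\varepsilon$.

\emph{Number of pulls.} Since $x'\le\theta_{(k+1)}$ and $x\ge\theta_{(k)}$, every arm with $\gap(e)>4\alpha$ leaves $S$ in the phase. Together with $\varepsilon/k<4\alpha$ and $\gap(e)\le2$, this shows that $\Delta_e\le8\alpha$ for every $e\in S$ at the start of a phase. In particular, $\Delta\le8\alpha$ in each phase that makes pulls. A phase uses at most $(|S|+2k)/(2k)$ blocks. Each block costs $O(L(k/\alpha^2+ks/\alpha))$ pulls. Summing the geometric series, we obtain
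\[
T=O\Big(L\Big(H+\sum_e\frac s{\Delta_e}+\frac{ks}{\Delta}\Big)\Big).
\]
The inequality $s/\Delta_e\le\Delta_e^{-2}+s^2$ gives (i). If the last line of Algorithm~\ref{alg:est} is never reached, each block costs $O(L(1/\alpha^2+ks/\alpha))$ pulls, and the same bound holds with $H/k$ in place of $H$. The inequality $s/\Delta_e\le1/(k\Delta_e^2)+ks^2$ then gives the bound in (ii).

\emph{Genericity.} It remains to verify~\eqref{eq:sep} for all blocks and phases of a smoothed instance. The condition becomes stronger as $\alpha$ decreases, so we consider the last phase. For a nonzero integer vector $v$, the variable $v^\top u$ has density at most $\Phi$. Hence~\eqref{eq:sep} fails for some block with probability at most
\begin{equation}\label{eq:union}
2\Phi\,n^{2k}(2A+1)^{2D}/(2^b\rho).
\end{equation}
Both $\log(1/\rho)$ and $\log A$ are $O(k^2s\log k+\log(1/\varepsilon))$. Therefore, \eqref{eq:union} is at most $\delta/2$ under the assumption on $b$.
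\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exh}]
Take $\kappa=1/(4k)$ and $\tau_3=\tau$, so that the elements of $\cG$ are decoders. Replace Algorithm~\ref{alg:search} by an exhaustive search for $\omega\in\cG$ with $\max_g|\omega_g|\le\Omega$ under which all training pulls pass. The proof of correctness does not depend on how $\omega$ is found.

Now $\log(1/\rho)$ and $\log A$ are $O(\log(ks/\varepsilon))$, so~\eqref{eq:union} is at most $\delta/2$ for the stated $b$. Under~\eqref{eq:sep}, the search succeeds by Lemma~\ref{lem:exist}. There are at most $(2\Omega/\rho+1)^{2k}=e^{O(kb)}$ candidates, and a candidate with $q(\omega)>\alpha/200$ survives $N_1$ pulls with probability at most $e^{-\alpha N_1/200}$. Thus, the guarantee on $q(\omega)$ in Theorem~\ref{thm:search} holds with $N_1=O(kbL/\alpha)$. The pulls are counted as above, with $b$ in place of $s$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

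\begin{proof}
Since all gaps exceed $\varepsilon$, the only $\varepsilon$-optimal super-arm is $M^*$, and $\Delta_e=\gap(e)$. Fix an arm $e$, with variance $\sigma_e^2$. Let $\phi'_e$ have density $1+\lambda(x-\theta(e))$ with respect to $\phi_e$, where $|\lambda|=2\Delta_e/\sigma_e^2$ and $\lambda<0$ exactly when $e\in M^*$. This moves the mean by $2\Delta_e$, after which $M^*$ is not $\varepsilon$-optimal. Since $|\lambda(x-\theta(e))|\le1/2$ and $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$, we have $\mathrm{KL}(\phi_e,\phi'_e)\le4\Delta_e^2/\sigma_0^2$.

Let $T_e$ be the number of pulls that contain $e$. The change-of-measure inequality~\cite[Lemma~1]{Kaufmann2016}, applied to the event that the output is $M^*$, gives $\E[T_e]\,\mathrm{KL}(\phi_e,\phi'_e)\ge\log(1/(2.4\delta))$. The claim follows from $2\E T\ge\frac1k\sum_e\E T_e+\max_e\E T_e$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}

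Throughout, $k$ is sufficiently large. Let $\sinc y=(\sin y)/y$, let $a=1/2+200/k^2$, and put
\[
\psi(y)=a+(1-a)\cos2y=1-(1-400/k^2)\sin^2y.
\]
If $\xi\in\{-1,1\}$ has mean $\mu$ with $|\mu|\le20/k$, then $|\E e^{\mathrm{i}y\xi}|^2\le\psi(y)$.

The first lemma says that, below the threshold, no super-arm has appreciable Fourier mass at high frequencies. A first-moment bound is too weak for the union bound over super-arms. We therefore take a high moment and use the Riesz product identity for dissociated frequencies, in an approximate form.

\begin{lemma}\label{lem:high}
Let $b\le(1-\eta)k$. With probability tending to one, every $S\subseteq[2k]$ with $|S|=k-1$ satisfies
\[
\int_{|t|>1}\sinc^2(ht)\,\Psi_S(t)\,dt\le k^{-3},\qquad\text{where }\Psi_S(t)=\prod_{f\in S}\psi(tw_f).
\]
\end{lemma}

\begin{proof}
The range $|t|>8^k$ contributes at most $2/(h^28^k)\le2^{1-k}$. Let $Z_S$ be the integral over $1<|t|\le8^k$.

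Put $\zeta=10^{-5}$. Let $\cE$ be the event that, for every $t\in[1,8^k]$, at most $k/2$ of the $2k$ numbers $tw_f$ lie within $\zeta$ of $\pi\Z$. For fixed $t\ge1$, the number $tw_f$ is uniform on an interval of length at least $1/4$, so it lies within $2\zeta$ of $\pi\Z$ with probability at most $34\zeta$. A union bound over a $\zeta$-net of $[1,8^k]$ gives
\[
\Pr[\cE^{\mathrm c}]\le(8^k/\zeta+1)\,4^k(34\zeta)^{k/2}\to0.
\]
On $\cE$, we have $\Psi_S(t)\le\psi(\zeta)^{k/2-1}\le e^{-ck}$ for all $S$ and all $1\le|t|\le8^k$.

Fix $S$ and a positive integer $m$, and put $R=2^{m+2}k$. In a sequence $t_1,\dots,t_m$, call $t_j$ \emph{old} if it is within $R$ of a $\{0,\pm1\}$-combination of $t_1,\dots,t_{j-1}$ (including zero), and \emph{new} otherwise. Every nontrivial $\{0,\pm1\}$-combination of new terms has absolute value greater than $R$, as one sees from its last term.

Suppose that there are $m'$ new terms, and expand $\prod_{j\text{ new}}\psi(t_jw_f)$ into exponentials. The constant term is $a^{m'}$. The other terms have nonnegative coefficients with sum at most one, and frequencies of absolute value at least $2R$. Since $|\E e^{\mathrm{i}tw_f}|\le8/|t|$, we obtain
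\[
\E\prod_{j\text{ new}}\psi(t_jw_f)\le a^{m'}+4/R\le a^{m'}(1+1/k).
\]
We bound the old factors on $\cE$ and then use the independence of the $w_f$. This gives
\[
\E\Big[\one_\cE\prod_{j=1}^m\Psi_S(t_j)\Big]\le3\,(a^{k-1})^{m'}(e^{-ck})^{m-m'}.
\]
Now integrate over $t_m,t_{m-1},\dots,t_1$ in this order. The weight $\sinc^2(ht)$ is at most one and has integral $\pi/h$. Given the earlier terms, the old values of $t_j$ form a set of measure at most $2R3^m$. Since $a^{k-1}=O(2^{-k})$, for large $k$ we have
\[
\E[\one_\cE Z_S^m]\le3\big(\pi2^ba^{k-1}+2R3^me^{-ck}\big)^m\le e^{-c_\eta km},
\]
where $c_\eta>0$ depends only on $\eta$. Take $m=\lceil2/c_\eta\rceil$. By Markov's inequality, the probability that $\cE$ holds and some $Z_S$ exceeds $k^{-3}/2$ is at most $4^k(2k^3)^me^{-2k}\to0$.
\end{proof}

\begin{lemma}\label{lem:hell}
Assume the conclusion of Lemma~\ref{lem:high}, and let $\max_f|\mu_f|\le20/k$. For a super-arm $M$ and $e\in M$, let $p_\pm$ be the density of $X(M)$ given $\xi_e=\pm1$. Then $\int(\sqrt{p_+}-\sqrt{p_-})^2\le C/k$.
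\end{lemma}

\begin{proof}
Let $S=M\setminus\{e\}$, and let $p$ be the density of $\sum_{f\in S}w_f\xi_f+U_e$. Let $\gamma$ be the Gaussian density with the same mean and with variance $V=\sum_{f\in S}w_f^2=\Theta(k)$. With $y_f=tw_f$, the characteristic functions are
\[
\widehat p(t)=\sinc(ht)\prod_{f\in S}(\cos y_f+\mathrm{i}\mu_f\sin y_f),\qquad
\widehat\gamma(t)=\prod_{f\in S}\exp(\mathrm{i}\mu_fy_f-y_f^2/2).
\]
For $|t|\le1$, corresponding factors of the two products have modulus at most $e^{-ct^2}$ and differ by $O(t^4+t^2/k^2)$. Also, $\sinc(ht)=1+O(t^2)$. Telescoping gives
\[
|\widehat p(t)-\widehat\gamma(t)|\le C(kt^4+t^2)e^{-c(k-2)t^2},
\]
and the square of the right-hand side has integral $O(k^{-5/2})$. Over $|t|>1$, the integral of $|\widehat p|^2$ is at most $k^{-3}$, and that of $|\widehat\gamma|^2$ is exponentially small. By Plancherel's theorem, $\int(p-\gamma)^2=O(k^{-5/2})$.

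Let $I$ be the interval of radius $\sqrt{2V\log k}+1$ around the common mean. By Hoeffding's inequality and the Gaussian tail bound, each density has mass at most $2/k$ outside $I$. On $I$, we have $\gamma\ge ck^{-3/2}$. Therefore,
\[
\int(\sqrt p-\sqrt\gamma)^2\le\int_I\frac{(p-\gamma)^2}{\gamma}+\frac4k=O(1/k).
\]
The squared Hellinger distance between the translates of $\gamma$ by $\pm w_e$ is $2(1-e^{-w_e^2/(2V)})=O(1/k)$. By the triangle inequality, the same order holds for the translates of $p$. Adding the independent noise $\sum_{f\in S}U_f$ turns these translates into $p_\pm$ and does not increase the distance.
\end{proof}

Above the threshold, we need decoding to succeed for every sign vector, because $\mu$ may depend on $w$. Call a pair $(\xi,M)$ \emph{ambiguous} if some nonempty $F\subseteq M$ satisfies $|\sum_{f\in F}\xi_fw_f|\le kh$.

\begin{lemma}\label{lem:amb}
Let $b\ge(1+\eta)k$. With probability tending to one, every $\xi\in\{-1,1\}^{2k}$ is ambiguous with at most a fraction $k^{-3}$ of the super-arms.
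\end{lemma}

\begin{proof}
Let $v_1,\dots,v_j$ be linearly independent integer vectors. Then $|v_i^\top w|\le kh$ holds for all $i\le j$ with probability at most $(8kh)^j$. To see this, choose $j$ coordinates with a nonsingular minor, whose determinant has absolute value at least one, and condition on the other coordinates.

Let $\cE$ be the event that $|v^\top w|>kh$ for every nonzero $v\in\{0,\pm1\}^{2k}$ with at most $k/20$ nonzero entries. There are at most $(80e)^{k/20}\le2^{k/2}$ such vectors, so $\Pr[\cE]\to1$.

Fix $\xi$, and let $Z_\xi$ be the fraction in question. On $\cE$, only sets with $|F|>k/20$ can cause ambiguity. Summing over such sets, with $M$ uniformly random, we have
\[
\E[\one_\cE Z_\xi^m]\le\sum_{F_1,\dots,F_m}\Pr_w\Big[\,\Big|\sum_{f\in F_j}\xi_fw_f\Big|\le kh\text{ for all }j\Big]\prod_{j=1}^m\Pr_M[F_j\subseteq M].
\]
Call $F_j$ \emph{old} if its indicator vector is in the linear span of the earlier ones, and \emph{new} otherwise. The first probability is at most $8kh$ to the power of the number of new sets. For new sets, we use $\sum_F\Pr_M[F\subseteq M]\le2^k$. There are at most $2^m$ choices of an old set, since a vector in a subspace of dimension at most $m$ is determined by $m$ fixed coordinates. Each of them has $\Pr_M[F\subseteq M]\le2^{-|F|}\le2^{-k/20}$. Summing over $F_m,\dots,F_1$ in this order gives
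\[
\E[\one_\cE Z_\xi^m]\le(8kh2^k+2^{m-k/20})^m\le e^{-c_\eta km}
\]
for fixed $m$ and large $k$. As in Lemma~\ref{lem:high}, we take $m=\lceil2/c_\eta\rceil$ and apply Markov's inequality and a union bound over the $4^k$ vectors $\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
\emph{Upper bounds.} Make $N$ random pulls and output the $k$ arms with the largest estimates. The loss is at most $\sum_e|\that(e)-\theta(e)|$, so by Markov's inequality it suffices to make the expectation of this sum at most $\varepsilon/20$. For the linear estimator, integrating Proposition~\ref{prop:linear} bounds the expectation by $O(k\sqrt{k/N})$. Hence $N=O(k^3/\varepsilon^2)$ suffices for every $b$.

For $b\ge(1+\eta)k$, assume the conclusion of Lemma~\ref{lem:amb}. After each pull, choose signs $\widehat\xi$ on $M$ with $|r-\sum_{f\in M}\widehat\xi_fw_f|\le kh$. The true signs qualify. If other signs also qualify, then the set on which they differ shows that $(\xi,M)$ is ambiguous, which has probability at most $k^{-3}$. Thus, $2\cdot\one\{e\in M\}w_e\widehat\xi_e\in[-1,1]$ estimates $\theta(e)$ with bias at most $2k^{-3}$. For the averages of these estimates, the expected sum of errors is at most $2k(N^{-1/2}+2k^{-3})$. Since $\varepsilon\ge1/k$, it suffices to take $N=O(k^2/\varepsilon^2)$.

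\emph{Lower bounds.} We use Assouad's method. For $\sigma\in\{-1,1\}^{2k}$, put $\mu_e=5\varepsilon\sigma_e/(kw_e)$. Then $\theta(e)=5\varepsilon\sigma_e/k$ and $|\mu_e|\le20\varepsilon/k$. Take an $(\varepsilon,1/20)$-PAC algorithm with $\sup_\mu\E T\le N$, and stop it with an arbitrary output if it asks for more than $20N$ pulls. Its output is still $\varepsilon$-optimal with probability at least $9/10$.

Guess $\sigma_e=1$ exactly for the arms in the output $M$. The number of wrong guesses is $k-\sigma(M)+\sigma([2k])/2$. This equals $|\sigma([2k])|/2$ for an optimal super-arm, and is larger by at most $k/5$ for an $\varepsilon$-optimal one. For uniformly random $\sigma$, the expected fraction of wrong guesses is therefore at most $1/10+1/10+o(1)\le1/4$.

Let $P_\sigma$ be the law of the stopped run, and let $\sigma^e$ be $\sigma$ with coordinate $e$ flipped. The probabilities of a wrong guess at $e$ under $P_\sigma$ and $P_{\sigma^e}$ sum to at least $1-\mathrm{TV}(P_\sigma,P_{\sigma^e})$. Hence $\mathrm{TV}(P_\sigma,P_{\sigma^e})\ge1/2$ for some $\sigma$ and $e$, and Pinsker's inequality gives $\mathrm{KL}(P_\sigma,P_{\sigma^e})\ge1/2$.

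A pull that avoids $e$ has the same law in the two instances. For a pull that contains $e$, the two densities are $((1\pm\mu_e)p_++(1\mp\mu_e)p_-)/2$. Their KL divergence is at most their $\chi^2$ divergence, which is at most
\[
4\mu_e^2\int\frac{(p_+-p_-)^2}{p_++p_-}\le8\mu_e^2\int(\sqrt{p_+}-\sqrt{p_-})^2.
\]
This is $O(\varepsilon^2/k^2)$ for every $b$. For $b\le(1-\eta)k$, it is $O(\varepsilon^2/k^3)$ for all super-arms simultaneously, by Lemmas~\ref{lem:high} and~\ref{lem:hell}. The chain rule over at most $20N$ pulls now gives $N=\Omega(k^2/\varepsilon^2)$ and $N=\Omega(k^3/\varepsilon^2)$, respectively.
\end{proof}

\end{document}
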